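# Comparison without Growth Conditions for First Order Quasi-Variational Inequalities: A Series Test on the Impulse Cost

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhou, Feng and Yong modified the notion of viscosity super-solution for the quasi-variational inequalities of impulse control by adding the obstacle constraint to it. We ask when this makes the comparison theorem true for all continuous sub- and super-solutions, with no condition at infinity. Consider a class of first order Hamiltonians containing those of control problems and games with coefficients of order $|x|^\mu$, $0\le\mu<1$. Let the impulse cost $\ell(\xi)$ be continuous, positive, subadditive, coercive and Lipschitz at large scales on a closed convex cone $\{0\}\ne K\subseteq\mathbb R^n$. We prove that comparison holds for the whole class if and only if a series built from the triangle defects of $\ell$ always diverges, and either $\mu=0$, $n=1$ or $K=\mathbb R^n$. When the series converges, we construct two viscosity solutions with the same data. For the unmodified definition, comparison without growth conditions fails for every such cost.

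**Keywords:** Quasi-variational inequality, viscosity solution, comparison theorem, impulse control, non-uniqueness.

**AMS Mathematics Subject Classification.** 49N25, 49L25, 35B51.

## 1 Introduction

Under standard hypotheses, a first order Hamilton-Jacobi-Bellman (HJB) equation has a finite speed of propagation. Its sub- and super-solutions can therefore be compared whatever their growth at infinity ([6, 8]). Impulse control leads instead to the quasi-variational inequality (QVI)

$$
\begin{cases}\min\{V_t+H(t,x,V_x),\ \mathbf N[V]-V\}=0, & (t,x)\in[0,T)\times\mathbb R^n,\\ V(T,x)=h(x), & x\in\mathbb R^n,\end{cases}\tag{1.1}
$$

where $h$ is continuous, $K\neq\{0\}$ is a closed convex cone, and

$$
\mathbf N[V](t,x)=\inf_{\xi\in K}\big\{V(t,x+\xi)+\ell(t,\xi)\big\}.
$$

Since $K$ is unbounded, the speed of propagation is now infinite. We use the following notions.

**Definition 1.1.** Let $V,W$ be continuous on $[0,T]\times\mathbb R^n$. Below, $\varphi$ is any smooth function, and extrema are taken at points of $[0,T)\times\mathbb R^n$.

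(i) $V$ is a *sub-solution* if $V(T,\cdot)\le h$, $V\le\mathbf N[V]$ everywhere, and $\varphi_t+H(t,x,\varphi_x)\ge0$ at each local maximum of $V-\varphi$.

(ii) $W$ is a *standard super-solution* if $W(T,\cdot)\ge h$, and $\varphi_t+H(t,x,\varphi_x)\le0$ at each local minimum of $W-\varphi$ at which $W<\mathbf N[W]$.

(iii) A standard super-solution is a *modified super-solution* if $W\le\mathbf N[W]$ everywhere.

(iv) A *viscosity solution* is a function satisfying (i) and (ii), and hence (iii).

Notions (i) and (ii) come from Barles [2, 3]; see [13, Lemma 2.1] for this form of (i). Notion (iii) is due to Zhou, Feng and Yong [13].

The comparison and uniqueness theorems for QVIs in the whole space that we know of all restrict the behaviour at infinity. The comparison theorem of [13] is stated for Hölder continuous functions of sublinear growth; see also [12]. El Asri [7] treats solutions of linear growth that are bounded below. Barles, Dharmatti and Ramaswamy [4] allow arbitrary growth from above for hybrid systems, but require a bound from below. Seydel [11], following K. Ishii [9], obtains comparison for the standard definition under polynomial growth. In our sign convention, he needs a strict sub-solution which tends to $-\infty$ faster than the functions being compared.

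Such a barrier need not exist for (1.1). If $K=\mathbb R$, $\ell=1+|\xi|$ and $H=0$, then $-x$ is a solution for $h=-x$. On the other hand, the constraint forces every sub-solution to be at least $-x-C$ for $x>0$.

The constraint in (iii) is itself a global restriction on a super-solution. This suggests a question: *can it replace the growth conditions altogether?*

We answer this for time-independent costs, under the hypotheses (H1)–(H3) below. Theorem 2.1 gives a necessary and sufficient condition on $(K,\ell)$ for comparison to hold for all Hamiltonians of a given growth exponent $\mu$. For example, let $K=\mathbb R^n$ and $0<\beta<1$. Then comparison holds

- for $\ell=1+|\xi|^\beta$, exactly when $\mu\le\beta$;
- for $\ell=1+|\xi|$, exactly when $\mu=0$;
- for $\ell=\sqrt{1+|\xi|^2}$, for no $\mu$.

The obstruction is a path which reaches infinity in finite time by infinitely many impulses. For $\mu=0$, such paths correspond to the almost-geodesics of Rieffel [10] and of Akian, Gaubert and Walsh [1]. Our counterexample in that case adapts the construction of max-plus harmonic functions from almost-geodesics in [1]. The sufficiency proof uses the classical cone of dependence and doubling of variables [5, 6]. To our knowledge, the criterion and the comparison theorem are new.

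## 2 A Series Test for the Impulse Cost

Fix $\mu\in[0,1)$ and put $m(x)=(1+|x|)^\mu$. The constant $L>0$ below may depend on the data, and $C$ denotes a generic constant.

**(H1)** $H$ is continuous, and there are moduli of continuity $\omega_R$ such that

$$|H(t,x,p)-H(t,x,q)|\le Lm(x)|p-q|,\tag{2.1}$$

$$|H(t,x,p)-H(t,y,p)|\le\omega_R\big(|x-y|(1+|p|)\big),\qquad |x|,|y|\le R,\tag{2.2}$$

$$\lambda H(t,x,p)-H(t,x,\lambda p)\le(1-\lambda)Lm(x),\qquad 0\le\lambda\le1.\tag{2.3}$$

**(H2)** $\ell:[0,T]\times K\to[\ell_0,\infty)$, with $\ell_0>0$, is continuous and non-increasing in $t$. It tends to $\infty$ as $|\xi|\to\infty$, and

$$\ell(t,\xi+\xi')\le\ell(t,\xi)+\ell(t,\xi'),\qquad \xi,\xi'\in K.$$

**(H3)** $|\ell(t,\xi)-\ell(t,\xi')|\le L(1+|\xi-\xi'|)$ for all $\xi,\xi'\in K$.

Condition (2.2) is the usual structure condition. Condition (2.3) holds if $H$ is concave in $p$ and $H(t,x,0)\ge-Lm(x)$. It also holds for $H=\sup_b\inf_a\{\langle p,f\rangle+g\}$ with $g\ge-Lm(x)$. These two conditions are not assumed in [13], so our comparison theorem does not formally contain the one stated there.

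Hypothesis (H2) is that of [13]. Hypothesis (H3) holds if $\ell$ is uniformly continuous. It follows from subadditivity if $K$ is a linear subspace.

A *chain* is a sequence $(x_k)_{k\ge1}$ such that

$$x_1\in K\setminus\{0\},\qquad x_{k+1}-x_k\in K,\qquad |x_{k+1}|\ge2|x_k|.$$

Given also times $0\le t_1\le t_2\le\dots\le T$, its *defects* are

$$\delta_k=\ell(t_k,x_k)+\ell(t_{k+1},x_{k+1}-x_k)-\ell(t_{k+1},x_{k+1})\ge0.$$

If $\ell$ does not depend on $t$, then $\delta_k$ is the extra cost of passing through $x_k$ on the way from $0$ to $x_{k+1}$. Our test is the following.

**(S)** For every chain and every such sequence of times,

$$\sum_{k\ge1}\frac{\delta_k}{|x_k|^\mu}=\infty.$$

We also need the condition

$$\mu=0,\quad\text{or}\quad n=1,\quad\text{or}\quad K=\mathbb R^n.\tag{2.4}$$

**Theorem 2.1.** *Let $\mu\in[0,1)$, and let $\ell=\ell(\xi)$ satisfy (H2)–(H3). Consider the following statements.*

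**(CP)** *For every $H$ satisfying (H1) and every continuous $h$, each sub-solution of (1.1) lies below each modified super-solution.*

**(U)** *For all such $H$ and $h$, (1.1) has at most one viscosity solution.*

*Then:*

*(i) If (2.4) holds, then (CP), (U) and (S) are equivalent.*

*(ii) If (2.4) fails, then (CP) is false.*

*(iii) Whether or not (2.4) holds, (CP) and (U) are each equivalent to (S) when they are restricted to functions having a lower bound of the form $-C(1+|x|)$.*

The proof occupies Sections 3 and 4. We first evaluate the test for the usual costs.

**Proposition 2.2.** *Let $\ell(\xi)=a|\xi|+\psi(|\xi|)$, where $a\ge0$ and $\psi:[0,\infty)\to(0,\infty)$ is continuous and concave. Assume that $\psi(r)/r\to0$ as $r\to\infty$, and that $\psi$ is unbounded if $a=0$. Then (H2)–(H3) hold, and (S) is equivalent to*

$$\liminf_{r\to\infty}\psi(r)/r^\mu>0.$$

*Proof.* The function $\psi$ is non-decreasing, subadditive and uniformly continuous. This gives (H2)–(H3).

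For a chain, put $r_k=|x_k|$ and $q_k=\psi(r_k)/r_k$. Then $q_k\downarrow0$, and by monotonicity and concavity

$$\delta_k\ge\psi(r_k)+\psi(r_{k+1}-r_k)-\psi(r_{k+1})\ge\psi(r_k)\Big(1-\frac{q_{k+1}}{q_k}\Big).$$

Since $\prod q_{k+1}/q_k=0$, we have $\sum(1-q_{k+1}/q_k)=\infty$. Thus (S) holds if the lower limit is positive.

If the lower limit is zero, choose a chain on a ray of $K$ with $\sum\psi(r_k)r_k^{-\mu}<\infty$. On a ray, $\delta_k\le\psi(r_k)$, so (S) fails. ∎

For $\mu=0$, (S) holds whenever the subadditivity in (H2) has a fixed positive margin. Strict subadditivity is not enough. For $K=\mathbb R$ and $\ell=\sqrt{1+\xi^2}$, the chain $x_k=2^k$ has summable defects.

The next example shows that the modification made in [13] cannot be omitted from (CP), whatever the cost.

**Example 2.3.** Assume (H2), and let $H=0$, $h=0$. Then $0$ is a solution.

Take a unit vector $e\in K$ and a smooth $\chi:\mathbb R^n\to[0,1]$ which equals $1$ for $|x|\le\frac12$ and $0$ for $|x|\ge1$. The functions $\chi_k(x)=\chi(2^{-k}(x-4^ke))$, $k\ge1$, have disjoint supports. With $\xi_k=3\cdot4^ke$, we have $\chi_{k+1}(x+\xi_k)=1$ on the support of $\chi_k$.

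Put $A_1=1$, $A_{k+1}=A_k+\ell(0,\xi_k)$ and $s_k=T(1-1/k)$. Let $a_k$ be smooth and zero outside $[s_k,s_{k+3}]$. Let it be non-decreasing up to $s_{k+1}$, equal to $A_k$ on $[s_{k+1},s_{k+2}]$, and non-increasing afterwards. Then

$$W(t,x)=-\sum_ka_k(t)\chi_k(x)$$

is smooth and $W(T,\cdot)=0$. If $W_t(t,x)>0$, then $x\in\operatorname{supp}\chi_k$ and $t\in[s_{k+2},s_{k+3}]$ for some $k$. At such a point,

$$\mathbf N[W](t,x)\le-A_{k+1}+\ell(t,\xi_k)\le-A_k\le W(t,x).$$

Hence $W$ is a standard super-solution, and it is negative somewhere.

## 3 A Comparison Theorem without Growth Conditions

In this section $\ell$ may depend on time.

**Theorem 3.1.** *Let (H1), (H2) and (S) hold. Let $V$ be a sub-solution and $W$ a standard super-solution of (1.1). Assume one of the following:*

*(a) (H3) and (2.4) hold, and $\mathbf N[W]$ is bounded below on bounded subsets of $[0,T]\times\mathbb R^n$;*

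*(b) $\mathbf N[W](t,x)\ge-C(1+|x|)$.*

*Then $V\le W$.*

A modified super-solution always satisfies the bound in (a), because $\mathbf N[W]\ge W$. A sub-solution remains one when $h$, $H$ and $\ell$ are increased. So the theorem also compares two QVIs with ordered data, as in [13].

We need a lemma that finds a point where $W\ge\mathbf N[W]$, while controlling both $V-W$ and $W$. Since $\mu<1$, we may fix $\Lambda$ with $L(2+\Lambda T)^\mu\le\Lambda$.

**Lemma 3.2.** *Let (H1) hold, let $V$ be a sub-solution, and let $W$ be a standard super-solution. Suppose $(V-W)(t_0,z)>\eta>0$. For $\varepsilon\in(0,1]$, put $\rho(s)=\varepsilon+\Lambda m(z)(s-t_0)$. Then there is $(s,y)\in(t_0,T)\times\mathbb R^n$ such that $W(s,y)\ge\mathbf N[W](s,y)$ and*

$$(V-W)(s,y)>\eta,\qquad W(s,y)<W(t_0,z)+\rho(s),\qquad|y-z|<\rho(s).$$

*Proof.* Since $V\le W$ at time $T$, we have $t_0<T$. Let $c=\Lambda m(z)$, and define the following functions of $(t,x,s,y)$:

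$$
\begin{aligned}
A&=V(t,x)-W(s,y)-\eta,\\
B&=W(t_0,z)+\rho(s)-W(s,y),\\
E&=\rho(s)-\sqrt{|y-z|^2+\varepsilon^2/4}.
\end{aligned}
$$

Where $E>0$, we have $1+|y|\le(2+\Lambda T)(1+|z|)$, and so

$$Lm(y)\le c.\tag{3.1}$$

Let $\mathcal D$ be the set of $(s,y)\in(t_0,T]\times\mathbb R^n$ such that $A,B,E$ are positive at $(s,y,s,y)$. It contains $(s,z)$ for $s$ slightly larger than $t_0$. It does not meet $\{s=T\}$, so it is open. Suppose, contrary to the assertion, that $W<\mathbf N[W]$ on $\mathcal D$.

With the convention $\log r=-\infty$ for $r\le0$, set

$$F=\log A+\log B+\log E+\log(s-t_0),\qquad\Psi=F-\frac{|x-y|^2}{2\alpha}-\frac{(t-s)^2}{2\sigma},$$

where $0<\sigma\le\alpha$. Let $(t,x,s,y)$ maximize $\Psi$ on the compact set $\big([t_0,T]\times\{|x-z|\le\rho(T)+1\}\big)^2$.

On this set $F$ is upper semicontinuous and bounded above. Its maximum $F^*$ on the diagonal is finite, and $\max\Psi\ge F^*$. Hence $|t-s|\le C\sqrt\sigma$, and as $\alpha\to0$ every limit point of the maximizers is a diagonal point at which $F=F^*$. It also follows that $|x-y|^2/\alpha\to0$. Passing to a subsequence, we may assume that $(t,x)$ and $(s,y)$ lie in $\mathcal D$ and that $A\to\bar A>0$.

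Put $p=(x-y)/\alpha$ and $r=(t-s)/\sigma$. Freezing $(s,y)$ and exponentiating, we obtain a smooth function which touches $V$ from above at $(t,x)$ and has derivatives $(Ar,Ap)$. Therefore

$$Ar+H(t,x,Ap)\ge0.\tag{3.2}$$

Next freeze $(t,x)$ and write $\Psi=\Theta(s,y,W(s,y))$. Near the maximum point, $\Theta(s,y,w)$ is smooth. At that point,

$$\Theta_w=-\theta,\qquad\Theta_s=r+\frac cB+\frac cE+\frac1{s-t_0},\qquad|\Theta_y-p|\le\frac1E,$$

where $\theta=1/A+1/B$. The equation $\Theta(s,y,\varphi)=\max\Psi$ defines a smooth function $\varphi$ which touches $W$ from below and has derivatives $(\Theta_s,\Theta_y)/\theta$. Thus

$$\Theta_s+\theta H(s,y,\Theta_y/\theta)\le0.$$

By (2.1), and by (2.3) with $\lambda=1/(A\theta)$,

$$\theta H(s,y,\Theta_y/\theta)\ge\theta H(s,y,p/\theta)-\frac{Lm(y)}E\ge\frac{H(s,y,Ap)}A-\frac{Lm(y)}B-\frac{Lm(y)}E.$$

Using (3.1), we get $Ar+H(s,y,Ap)\le-A/T$. Together with (3.2) and (2.2), this gives, for a fixed $R$,

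$$\frac AT\le|H(t,x,Ap)-H(s,x,Ap)|+\omega_R\Big(|x-y|+A\frac{|x-y|^2}\alpha\Big).$$

Since $|Ap|\le C/\alpha$ and $|t-s|\le C\sqrt\sigma$, we can choose $\sigma=\sigma(\alpha)$ at the outset so that the first term on the right is at most $\alpha$. Letting $\alpha\to0$ yields $\bar A\le0$, a contradiction. ∎

*Proof of Theorem 3.1.* Suppose $(V-W)(t_0,z_0)>\eta>0$.

*Step 1. An infinite sequence of impulses.* Given $(t_{k-1},z_{k-1})$ at which $V-W>\eta$, apply Lemma 3.2 with $\varepsilon=2^{-k}$. Call the resulting point $(t_k,y_k)$, and set

$$\varepsilon_k=2^{-k}+\Lambda(t_k-t_{k-1}),\qquad\rho_k=\varepsilon_km(z_{k-1}).$$

Then $|y_k-z_{k-1}|<\rho_k$. Since $\mathbf N[W]\le W$ at $(t_k,y_k)$, there is $\xi_k\in K$ such that $z_k=y_k+\xi_k$ satisfies

$$W(t_k,z_k)+\ell(t_k,\xi_k)<\min\big\{V(t_k,y_k)-\eta,\ W(t_{k-1},z_{k-1})+\rho_k\big\}.$$

As $V\le\mathbf N[V]$, we get $(V-W)(t_k,z_k)>\eta$. So the construction continues indefinitely, and $\sum\varepsilon_k\le1+\Lambda T$.

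Let $S_k=\sum_{i\le k}\xi_i$ and $R_k=\sum_{i\le k}\rho_i$, with $S_0=0$ and $R_0=0$. Summation gives

$$|z_k-z_0-S_k|\le R_k,\qquad W(t_k,z_k)+\sum_{i\le k}\ell(t_i,\xi_i)\le W(t_0,z_0)+R_k.\tag{3.3}$$

*Step 2. A bound on the accumulated defect.* We claim that

$$D_k:=\sum_{i\le k}\ell(t_i,\xi_i)-\ell(t_k,S_k)\le C(1+R_k).\tag{3.4}$$

In case (b), this follows from (3.3) and

$$W(t_k,z_k)+\ell(t_k,S_k)\ge\mathbf N[W](t_k,z_k-S_k).$$

In case (a), we first show that $d_k=\operatorname{dist}(z_k,K)$ is bounded. Since $K+K\subseteq K$, we have $d_k\le d_{k-1}+\rho_k$. If $K=\mathbb R^n$ there is nothing to prove, and if $\mu=0$ then $\sum\rho_k<\infty$.

By symmetry, the remaining case is $K=[0,\infty)\subset\mathbb R$. Choose $z^*>0$ such that $z\ge(1+\Lambda T)m(z)$ for $z\ge z^*$. If $z_{k-1}\ge z^*$, then $d_k=0$. Otherwise $|z_{k-1}|\le z^*+d_{k-1}$. In both situations,

$$d_k\le d_{k-1}+\varepsilon_k(1+z^*+d_{k-1}),$$

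and boundedness follows from $\sum\varepsilon_k<\infty$.

Now take $\zeta_k\in K$ with $|z_k-\zeta_k|=d_k$. Then

$$W(t_k,z_k)+\ell(t_k,\zeta_k)\ge\mathbf N[W](t_k,z_k-\zeta_k)\ge-C.$$

Also $|\zeta_k-S_k|\le C+R_k$. So (H3) and (3.3) give (3.4).

*Step 3. A convergent series.* Put $M_k=1+\max_{j\le k}|S_j|$ and $q_k=1+|z_0|+R_k/M_k$. By (3.3), $1+|z_k|\le q_kM_k$. Hence $R_{k+1}\le R_k+\varepsilon_{k+1}q_kM_k$, which gives $q_{k+1}\le(1+\varepsilon_{k+1})q_k$. Thus $(q_k)$ is bounded and $\rho_{k+1}\le C\varepsilon_{k+1}M_k^\mu$.

We have $D_1=0$, and $(D_k)$ is non-decreasing by (H2). From (3.4),

$$\sum_{j=1}^k(D_{j+1}-D_j)\le C+C\sum_{j=1}^k\varepsilon_{j+1}M_j^\mu,\qquad k\ge1.$$

Summation by parts against the non-increasing weights $M_j^{-\mu}\le1$ yields

$$\sum_{j\ge1}\frac{D_{j+1}-D_j}{M_j^\mu}\le C+C\sum_{j\ge1}\varepsilon_{j+1}<\infty.\tag{3.5}$$

If $(S_k)$ were bounded, then $D_k\ge k\ell_0-C$ would contradict (3.5). So we may let $k_1$ be the first index with $|S_k|\ge1$, and $k_{i+1}$ the first with $|S_k|\ge2|S_{k_i}|$. Then $x_i=S_{k_i}$ is a chain, and $M_j\le3|x_i|$ for $j<k_{i+1}$.

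By (H2), the defects of this chain at the times $t_{k_i}$ satisfy $\delta_i\le D_{k_{i+1}}-D_{k_i}$. Now (3.5) gives $\sum\delta_i|x_i|^{-\mu}<\infty$, contrary to (S). ∎

## 4 Necessity of the Conditions

Throughout this section, $\ell=\ell(\xi)$ satisfies (H2)–(H3).

**Theorem 4.1.** *Suppose (S) fails. Then there are a continuous $g$ with $-Cm(x)\le g(t,x)\le0$ and a Lipschitz $h\ge0$ such that (1.1), with $H(t,x,p)=g(t,x)$, has two different viscosity solutions of at most linear growth. If $\mu=0$, one can take $g=0$ and $h=0$.*

We begin with some notation. For an extended real valued function $u$ on $\mathbb R^n$, let

$$\mathbf P[u]=\min\{u,\mathbf N[u]\}.$$

Both $\mathbf N$ and $\mathbf P$ commute with infima and with the addition of constants, and $\mathbf P$ fixes constants. Subadditivity gives $\mathbf N[\mathbf N[u]]\ge\mathbf N[u]$, and hence $\mathbf N[\mathbf P[u]]=\mathbf N[u]$. So $v=\mathbf P[u]$ satisfies

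$$v=\mathbf P[v]\le\mathbf N[v],\qquad\text{and}\qquad v(x)=u(x)\ \text{ whenever }v(x)<\mathbf N[v](x).\tag{4.1}$$

Let $\Phi(z)=|z|^2/(1-|z|^2)$ for $|z|<1$, and $\Phi(z)=\infty$ otherwise. A *well* is a function $w+\Phi(\cdot-y)$ with $w\in\mathbb R$. The operator $\mathbf P$ maps infima of wells to infima of wells. We use two further facts.

First, if $b$ is an infimum of wells and is bounded below on bounded sets, then $\min\{b,M\}$ is continuous for each $M\in\mathbb R$. Indeed, the wells that are finite somewhere in a given ball have bounded centres $y$. Their constants $w\ge b(y)$ are therefore bounded below, so their truncations at $M$ are equi-Lipschitz.

Second, for $y\in K$,

$$\mathbf P[\Phi(\cdot-y)](x)\ge\ell(y)-C(1+|x|),\tag{4.2}$$

with $C$ independent of $y$. Indeed, $|x+\xi-y|<1$ implies $\ell(\xi)\ge\ell(y)-L(2+|x|)$ by (H3). The case $\xi=0$ of this inequality also covers the term with no impulse.

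**Lemma 4.2.** *Let $v=\mathbf P[v]$ be real valued and continuous, and let $G\ge0$ be continuous with compact support. Then $\mathbf P[v-\theta G](x)$ is continuous in $(\theta,x)\in[0,1]\times\mathbb R^n$.*

*If $\theta:[s,s']\to[0,1]$ is smooth and non-increasing, then $U(t,\cdot)=\mathbf P[v-\theta(t)G]$ satisfies $U\le\mathbf N[U]$. On $[s,s')\times\mathbb R^n$ it satisfies both test function inequalities of Definition 1.1, with $H=\theta'(t)G(x)$.*

*Proof.* We have

$$\mathbf P[v-\theta G](x)+\theta G(x)=\min\Big\{v(x),\ \inf_{\xi\in K}\big[v(x+\xi)+\ell(\xi)-\theta\big(G(x+\xi)-G(x)\big)\big]\Big\}.$$

The terms with $G(x+\xi)\le G(x)$ are at least $v(x)$ and can be omitted. So, for $x$ in a bounded set, $\xi$ can be restricted to a fixed compact set. This proves continuity.

The same observation shows that the right side is non-increasing in $\theta$. Thus $U+\theta(t)G$ is non-decreasing in $t$. Forward differences in $t$ give $\varphi_t+\theta'G\ge0$ at a local maximum of $U-\varphi$.

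The constraint follows from (4.1). Finally, $U\le v-\theta(t)G$, with equality wherever $U<\mathbf N[U]$. At such a point, if $U-\varphi$ has a local minimum, forward differences give $\varphi_t+\theta'G\le0$. ∎

**Lemma 4.3.** *Suppose $\mu>0$ and (S) fails. Then there are a Lipschitz $h=\mathbf P[h]$ with $0\le h(x)\le|x|$, and a chain with $|x_1|\ge4$ and $\sum\delta_k|x_k|^{-\mu}<\infty$, such that*

$$h(y)+\ell(y-x)\ge h(x)+\delta_k+1\tag{4.3}$$

*whenever $k\ge2$, $|x|\le|x_{k-1}|+1$, $|y-x_k|\le1$ and $y-x\in K$.*

*Proof.* Suppose first that $\ell(\xi)\ge\alpha|\xi|^\mu$ on $K$ for some $\alpha>0$. Take $h=0$ and any chain with a convergent series. Then $\delta_k+1=o(|x_k|^\mu)$, while $|y-x|\ge|x_k|/4$ in (4.3) for large $k$. It suffices to discard finitely many points of the chain.

Otherwise, there are $\zeta_i\in K$ with $\ell(\zeta_i)/|\zeta_i|^\mu\to0$, and necessarily $|\zeta_i|\to\infty$. Take $h=\mathbf P[\,|\cdot|\,]$. This function is 1-Lipschitz, and it tends to $\infty$ at infinity because $\ell$ does. We construct a chain with $|x_1|\ge4$ and

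$$\ell(x_k)\le2^{-k}|x_k|^\mu,\quad\ \ell(x_{k+1}-x_k)\le\ell(x_{k+1})+1,\quad\ h(x_{k+1})\ge(L+1)(|x_k|+4).\tag{4.4}$$

Let $x_1$ be a suitable $\zeta_i$. Given $x_k$, let $j_i$ be the least integer $j\ge1$ such that

$$\ell(\zeta_i+jx_k)\ge\ell(\zeta_i+(j-1)x_k)-1.$$

Since $\ell>0$, this integer exists and $j_i\le\ell(\zeta_i)+1=o(|\zeta_i|)$. Minimality and subadditivity give $\ell(\zeta_i+j_ix_k)\le\ell(\zeta_i)+\ell(x_k)$. Hence $x_{k+1}=\zeta_i+j_ix_k$ has all the required properties when $i$ is large.

By (4.4), $\delta_k\le\ell(x_k)+1$, so the series converges. For $x,y$ as in (4.3), (H3) and (4.4) give

$$h(y)+\ell(y-x)\ge h(x_k)-1+\ell(x_k)-L(|x_{k-1}|+3)\ge\ell(x_k)+|x_{k-1}|+3.$$

The right side is at least $h(x)+\delta_k+1$. ∎

*Proof of Theorem 4.1.* **The case $\mu=0$.** Take a chain with $\sum\delta_k<\infty$, and set

$$\phi_k=-\ell(x_k)-\sum_{j<k}\delta_j+\Phi(\cdot-x_k),\qquad b=\inf_k\mathbf P[\phi_k].$$

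The impulse $x_{k+1}-x_k$ shows that $\mathbf N[\phi_{k+1}]\le\phi_k$. Therefore $b=\inf_k\mathbf N[\phi_k]=\mathbf N[b]$. Also $b(0)\le0$, and $b\ge-C(1+|x|)$ by (4.2). Define

$$W(t,x)=\min\Big\{0,\ b(x)-1+\frac t{T-t}\Big\}\quad(t<T),\qquad W(T,x)=0.$$

This function is continuous, and on bounded sets it vanishes for $t$ near $T$. It satisfies $W\le\mathbf N[W]$ and is non-decreasing in $t$. So it is a sub-solution for $H=0$, $h=0$.

Since $\mathbf N[b]=b$, the inequality $W<\mathbf N[W]$ forces $W$ to take its maximal value $0$. At such a point, every test function from below has $\varphi_t\le0$. Thus $W$ and $0$ are both solutions, and $W(0,0)\le-1$.

**The case $\mu>0$.** Take $h$ and $(x_k)$ from Lemma 4.3.

*Step 1. A backward recursion.* Set

$$\phi_k=k-3-\ell(x_k)+\Phi(\cdot-x_k),\qquad u_k=\min\Big\{h,\ \inf_{j\ge k}\mathbf P[\phi_j]\Big\},\qquad G_k=(u_{k+1}-\phi_k)^+.$$

By (4.2), $\mathbf P[\phi_j](x)\ge j-C(1+|x|)$. So the $u_k$ are continuous and lie between $-C(1+|x|)$ and $h$. On each bounded set they equal $h$ for large $k$.

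The function $G_k$ is continuous and vanishes for $|x-x_k|\ge1$. Since $u_{k+1}\le\mathbf N[\phi_{k+1}]\le\phi_k+\delta_k+1$,

$$0\le G_k\le\delta_k+1.\tag{4.5}$$

As $u_{k+1}-G_k=\min\{u_{k+1},\phi_k\}$, we have

$$u_k=\mathbf P[u_{k+1}-G_k],\qquad k\ge1.\tag{4.6}$$

*Step 2. A second solution of the recursion.* Let

$$v_k=\inf_{j\ge k}\mathbf P[h-G_j].$$

By (4.3) and (4.5), for $j\ge2$ we have $\mathbf P[h-G_j]=h$ on $\{|x|\le|x_{j-1}|+1\}$. So the infimum is locally a finite minimum, and $v_k$ is continuous by Lemma 4.2.

Moreover, $v_{k+1}\le h$, with equality on $\{|x|\le|x_k|+1\}$. This ball contains the support of $G_k$. Thus $v_{k+1}-G_k=\min\{v_{k+1},h-G_k\}$, and $(v_k)$ also satisfies (4.6).

From $h\ge u_{j+1}$ and (4.6) we get $u_k\le v_k\le h$. The two sequences are different, because

$$u_2(0)\le\phi_2(x_2)+\ell(x_2)=-1,\qquad v_2(0)=h(0)=0.\tag{4.7}$$

*Step 3. Passing to continuous time.* The series $\sum(\delta_k+1)|x_k|^{-\mu}$ converges. Choose $\kappa>0$ and $0=s_1<s_2<\cdots\uparrow T$ with

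$$s_{k+1}-s_k=\kappa(\delta_k+1)|x_k|^{-\mu}.$$

Let $\theta_k$ be smooth and non-increasing on $[s_k,s_{k+1}]$, equal to $1$ near $s_k$ and to $0$ near $s_{k+1}$, with $|\theta_k'|\le2/(s_{k+1}-s_k)$. Put

$$g(t,x)=\theta_k'(t)G_k(x)\quad(s_k\le t\le s_{k+1}),\qquad g(T,x)=0.$$

The supports of the $G_k$ leave every bounded set, so $g$ is continuous. On the support of $G_k$ we have $|x_k|\le1+|x|$. Hence (4.5) gives $-2m(x)/\kappa\le g\le0$.

For $s_k\le t\le s_{k+1}$, define

$$W(t,\cdot)=\mathbf P[u_{k+1}-\theta_k(t)G_k],\qquad V(t,\cdot)=\mathbf P[v_{k+1}-\theta_k(t)G_k],$$

and let $W(T,\cdot)=V(T,\cdot)=h$. By (4.6), the pieces agree at each $s_k$.

On $[s_k,s_{k+1}]$, both functions lie between $u_k$ and $h$. So they have at most linear growth and are continuous up to $T$. By Lemma 4.2, both are viscosity solutions. By (4.7), they differ at $(s_2,0)$. ∎

It remains to treat the failure of (2.4). There the impulses carry the state to places where a fast drift takes it far away from $K$.

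**Proposition 4.4.** *Let $\mu>0$, $n\ge2$ and $K\ne\mathbb R^n$. Then there is a smooth $f$ with $|f(t,x)|\le m(x)$ such that (1.1), with $H=\langle f,p\rangle$ and $h=0$, has a modified super-solution which is negative somewhere.*

*Proof.* The unit sphere is connected, so there is a unit vector $e\in\partial K$. A supporting hyperplane at $e$ gives a unit vector $\nu\perp e$ with $\langle\nu,\xi\rangle\le0$ on $K$.

Let $s_k=T(1-1/k)$ and $I_k=[s_k,s_{k+1}]$. Let $\gamma$ be smooth and non-decreasing on $[0,T)$, and equal to $k$ near $s_k$. Choose $r_1\ge3$ and $r_{k+1}\ge r_k+3$ such that $(r_k-2)^\mu\ge\max_{I_k}\gamma'$ for all $k$. Set

$$X_j(t)=r_je+\max\{\gamma(t),j\}\nu,\qquad\phi_j(t,x)=w_j+\Phi(x-X_j(t)),$$

where $w_1=-1$ and $w_{j+1}=w_j-\ell((r_{j+1}-r_j)e)$.

Take a smooth $\chi:\mathbb R^n\to[0,1]$ which equals $1$ for $|x|\le1$ and $0$ for $|x|\ge2$. For $t\in I_k$, define

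$$f(t,x)=\gamma'(t)\chi(x-X_k(t))\nu,\qquad W(t,\cdot)=\mathbf P\Big[\min\Big\{0,\inf_{j\ge k}\phi_j(t,\cdot)\Big\}\Big].$$

Let both vanish at $t=T$. Since $|X_k|\ge r_k$, the field $f$ is smooth and $|f|\le m$.

At $t=s_{k+1}$ we have $X_{k+1}-X_k=(r_{k+1}-r_k)e$, and hence $\mathbf N[\phi_{k+1}]\le\phi_k$. So the two definitions of $W(s_{k+1},\cdot)$ agree.

Next, $\mathbf P[\phi_j](t,x)$ is finite only if $\langle\nu,x\rangle>j-1$. Thus only finitely many $j$ matter on a bounded set, and there $W=0$ for $t$ near $T$. It follows that $W$ is continuous. It satisfies the constraint by (4.1).

Near each $s_k$, $W$ is independent of $t$ and $f=0$, so the super-solution inequality holds. Let $t$ be interior to $I_k$, and suppose $W<\mathbf N[W]$ at $(t,x)$. By (4.1), $W$ is touched from above at this point by $0$ or by some $\phi_j$ with $j\ge k$.

Each of these functions solves $\phi_t+\langle f,\phi_x\rangle=0$ where it is finite. Indeed, the $k$-th well moves with $f$, and the later wells are at rest outside the support of $f$. A test function touching $W$ from below has the same first derivatives, so it satisfies the required inequality. Finally, $W(0,X_1(0))\le-1$. ∎

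*Proof of Theorem 2.1.* In (i) and (iii), (S) implies (CP) by cases (a) and (b) of Theorem 3.1, respectively. Clearly (CP) implies (U). The Hamiltonian of Theorem 4.1 satisfies (H1), and its two solutions have at most linear growth. So (U) implies (S) in both cases.

The Hamiltonian of Proposition 4.4 also satisfies (H1), and $0$ is a solution for those data. This proves (ii). ∎

## 5 Concluding Remarks

In Theorem 3.1(a), the constraint introduced in [13] is needed only to keep $\mathbf N[W]$ locally bounded below. Example 2.3 shows that this bound cannot be dropped. Once it is available, comparison for time-independent costs is decided by (S) and (2.4).

The necessity statements concern the whole class (H1), and an individual Hamiltonian may have comparison although (S) fails. For time-dependent costs we have proved only sufficiency. When (2.4) fails and (S) holds, we have disproved comparison, but we have not decided uniqueness. Second order QVIs are not treated here.
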